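\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
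\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Tracking for the CBF equations]{The sharp tracking exponent and the limit of vanishing control cost for locally controlled convective Brinkman-Forchheimer equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

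\keywords{Convective Brinkman-Forchheimer equations, localized control, velocity tracking, enstrophy minimization, null controllability}
\subjclass[2020]{49J20, 93B05, 35Q35, 76D55}

\begin{abstract}
We study the convective Brinkman-Forchheimer (CBF) equations
$$\partial_t\uu-\mu\Delta\uu+(\uu\cdot\nabla)\uu+\alpha\uu+\beta|\uu|^{r-1}\uu+\nabla p=\f+\one_\omega\UU,\quad \nabla\cdot\uu=0,$$
with $\beta>0$ and no-slip walls, in a smooth bounded domain of dimension $d=2,3$. The control $\UU$ acts in an arbitrary nonempty open set $\omega$. Let $\A$ be the Stokes operator and $3/4<s<1$. For $r>1$ and initial data in $\D(\A^s)$, we prove that the controlled trajectories are dense in $\Lp^q(0,T;\D(\A^s))$ when $1\le q<r$. If $\omega$ is not dense in the domain, they are nowhere dense when $q\ge r$. We apply this to velocity tracking with an enstrophy penalty, as the cost of the control tends to zero. For $r>2$, the optimal value has the same explicit limit for every $\omega$ as for a control acting on the whole domain. For $1\le r\le2$ and $\omega$ not dense, a gap remains for an open dense set of targets. For $r>1$ and $\f=\mathbf 0$, we also obtain global null controllability in any time. These applications hold for initial data of finite energy, assumed in addition to lie in $\mathrm{H}^1_0$ when $d=3$ and $r<3$.
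\end{abstract}

\maketitle

\section{Introduction}

A flow through a saturated porous medium that is too fast for Darcy's law is commonly modelled by the convective Brinkman-Forchheimer (CBF) equations. We ask how closely such a flow can be made to follow a prescribed motion when one acts only on a small part of the medium. Let $\OO\subset\R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary, let $\omega\subset\OO$ be a nonempty open set, and let $T>0$. The velocity $\uu$ and the pressure $p$ satisfy
\begin{equation}\label{cbf}
\partial_t\uu-\mu\Delta\uu+(\uu\cdot\nabla)\uu+\alpha\uu+\beta|\uu|^{r-1}\uu+\nabla p=\f+\one_\omega\UU\quad\text{in }(0,T)\times\OO,
\end{equation}
together with
\begin{equation}\label{bc}
\nabla\cdot\uu=0\ \text{ in }(0,T)\times\OO,\qquad \uu=\mathbf 0\ \text{ on }(0,T)\times\partial\OO,\qquad \uu(0)=\uu_0 .
\end{equation}
Here $\mu>0$, $\alpha\ge0$ and $\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients, and $r\ge1$ is the absorption exponent. The force $\f\in\Lp^\infty(0,T;\LL^2(\OO))$ is given, and $\UU$ is the control.

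Global weak solutions of \eqref{cbf}-\eqref{bc} exist for all $r\ge1$. They are unique if $d=2$ or $r>3$, and they satisfy the energy equality if $d=2$ or $r\ge3$. We refer to \cite{AO,FHR,GM1,KZ} for these facts.

Mohan \cite{Mo} studied, for $d=2$ and $r=1,2,3$, a class of optimal control problems that includes the minimization of
\begin{equation}\label{cost}
\begin{aligned}
\mathscr J_\kappa(\uu,\UU)&=\frac12\int_0^T\Big(\|\uu-\uu_d\|_{\LL^2}^2+\|\curl\uu\|_{\LL^2}^2\Big)\dd t\\
&\quad+\frac\kappa2\int_0^T\|\UU\|_{\LL^2(\omega)}^2\dd t+\frac12\|\uu(T)-\uu^f\|_{\LL^2}^2 .
\end{aligned}
\end{equation}
The aim is to keep the flow near a target $\uu_d$ with little enstrophy. That work establishes the existence of optimal controls and derives optimality conditions. Later contributions include first order conditions in the three dimensional critical case \cite{KC} and a verification theorem on the torus \cite{GM3}. Such results characterize an optimal control, but they do not say how much of the aim it achieves. In particular, they leave open what is lost by confining the control to $\omega$ when it is cheap, that is, when $\kappa\downarrow0$.

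One might expect the loss to be large and to grow with $r$, because the state obeys an unforced dissipative equation outside $\omega$. For the heat equation with absorption $|y|^{r-1}y$, $r>1$, solutions satisfy bounds away from $\omega$ that do not depend on the control. Both approximate controllability and small-time global null controllability then fail (see \cite{AT,FZ} and the references there).

For the CBF equations, Kumar and Mohan \cite{KM} proved local exact controllability to trajectories with localized controls. Gautam and Mohan \cite{GM2} proved approximate controllability with controls that are not localized. For the Navier-Stokes equations, Huang, Liu and Zhuo \cite{HLZ} recently obtained global controllability with no-slip walls and localized forces, and Buffe, Duca and Parada \cite{BDP} treated finitely many localized forces on the torus. These results concern the state that is eventually reached. The cost \eqref{cost} also charges for the way there, including any large velocities and boundary layers used in the steering. Tracking of a whole trajectory is known for the Navier-Stokes and Euler equations on the torus with low-mode forcing \cite{KNRT,Ne}, in a weak norm that measures time averages of the velocity.

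Let $\A$ be the Stokes operator and $3/4<s<1$. We prove the following.
\begin{enumerate}
\item \emph{Tracking.} If $1\le q<r$ and $\uu_0\in\D(\A^s)$, then any path can be approximated in $\Lp^q(0,T;\D(\A^s))$ by controlled trajectories, and any final state can be approximated at the same time (Theorem \ref{track}). The spatial norm dominates both $\|\nabla\uu\|_{\LL^2}$ and $\|\uu\|_{\LL^\infty}$ on the whole of $\OO$.
\item \emph{Sharpness.} If $q\ge r>1$ and $\omega$ is not dense in $\OO$, the trajectories are nowhere dense in that space. For $r\ge2$ they are nowhere dense even when the spatial norm is only that of $\LL^2$ (Theorem \ref{rigid} and Corollary \ref{sharp}).
\item \emph{Vanishing control cost.} If $r>2$, then $\inf\mathscr J_\kappa$ tends, for all targets and every $\omega$, to the same explicit limit as for $\omega=\OO$. If $1\le r\le2$ and $\omega$ is not dense, the limit is strictly larger for an open dense set of targets $\uu_d$ (Theorem \ref{cheap}).
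\item \emph{Null controllability.} If $r>1$ and $\f=\mathbf 0$, the flow can be brought exactly to rest at time $T$ (Theorem \ref{null}).
\end{enumerate}
In (3) and (4) the initial velocity has finite energy and arbitrary size. It is assumed to lie in $\mathrm H^1_0$ when $d=3$ and $r<3$. Thus stronger damping helps the controller, and the classical quadratic Forchheimer law is the exact borderline for \eqref{cost}.

The mechanism is as follows. An impulsive force in a ball produces a potential flow $\nabla\phi$ outside it. Such flows can have an arbitrary time dependence, as Serrin observed \cite{Se}. Their viscous and convective terms are gradients, but their drag $|\nabla\phi|^{r-1}\nabla\phi$ is not. A burst of amplitude $a$ and duration $a^{-r}$ therefore leaves vorticity of order one behind, and it is small in $\Lp^q$ in time exactly when $q<r$. A fixed potential flow would slip along the wall and create a boundary layer. We avoid this by using multipoles of high order $N$, which can be cut off inside $\OO$ with an error of order $2^{-N}$. Their drags can be combined into a force slightly outside the ball with coefficients of size $e^{\gamma N}$, where $\gamma$ is as small as we please. Since the averaging of the bursts loses only fixed powers of these coefficients, the cut-off error is harmless. The region of effective control thus grows, and it eventually fills $\OO$.

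Several ideas come from earlier work. Enlarging the space of controls by fast oscillations is the method of Agrachev and Sarychev \cite{AS}; see also \cite{Sh}. Oscillating potential flows with small wall traces are used in \cite{HLZ}, where they act through the convective term. Density questions for products of harmonic functions and their gradients arise in inverse problems \cite{CF,DKSU}. Our radial profiles are incomplete polynomials in the sense of Lorentz \cite{Lo}. The proof of sharpness splits off a local harmonic part of the velocity, in the spirit of Wolf \cite{Wo}.

Section \ref{sec2} sets up the functional framework. Section \ref{sec3} proves the tracking theorem, and Section \ref{sec4} its sharpness. The optimal control problem is treated in Section \ref{sec5}, and null controllability in Section \ref{sec6}.

\section{Mathematical Formulation}\label{sec2}

We collect the spaces, the operators and the two notions of solution used below.

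\subsection{Function spaces}
Let $\mathcal V$ be the space of smooth divergence free fields with compact support in $\OO$. Its closures in $\LL^2(\OO)$ and $\mathrm H^1_0(\OO;\R^d)$ are $\HH$ and $\V$. We write $(\cdot,\cdot)$ for the $\LL^2$ pairing and set $\|\vv\|_\V=\|\nabla\vv\|_{\LL^2}=\|\curl\vv\|_{\LL^2}$. The orthogonal projection of $\LL^2(\OO)$ onto $\HH$ is $\PP$. Fields on subsets of $\OO$ are extended by zero, and the distance from a field to a set of fields is always taken in $\HH$. We replace $\f$ by $\PP\f$ and put $\D\UU=\PP(\one_\omega\UU)$.

\subsection{Linear operator}
The Stokes operator is $\A=-\PP\Delta$, with domain $\D(\A)=\V\cap\mathrm H^2(\OO;\R^d)$. We fix $s\in(3/4,1)$ and set
$$\X=\D(\A^s),\qquad\|\vv\|_\X=\|\A^s\vv\|_\HH .$$
Since $\X\subset\mathrm H^{2s}$, the space $\X$ embeds in $\V\cap\LL^\infty\cap\mathrm W^{1,3}$. Let
$$S(t)=e^{-t(\mu\A+\alpha)},\qquad \cS\h(t)=\int_0^tS(t-t')\h(t')\dd t' .$$
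By the spectral theorem, $\|S(t)\|_{\HH\to\X}\le Ct^{-s}$ and $\|S'(t)\|_{\HH\to\X}\le Ct^{-1-s}$. In particular, $\cS$ is bounded from $\Lp^\infty(0,T;\HH)$ to $\CC([0,T];\X)$.

\begin{lemma}\label{relax}
Let $t_*\le T$. If $\|\h(t)\|_\HH\le K_1$ and $\|\int_0^t\h\dd t'\|_\HH\le K_2$ on $[0,t_*]$, then $\|\cS\h(t)\|_\X\le CK_1^sK_2^{1-s}$ on $[0,t_*]$.
\end{lemma}

\begin{proof}
Put $\mathbf I(t')=\int_{t'}^t\h$, so that $\|\mathbf I(t')\|_\HH\le\min\{K_1(t-t'),2K_2\}$. An integration by parts gives $\cS\h(t)=S(t)\mathbf I(0)-\int_0^tS'(t-t')\mathbf I(t')\dd t'$. Hence
$$\|\cS\h(t)\|_\X\le Ct^{-s}\min\{K_1t,2K_2\}+C\int_0^\infty\tau^{-1-s}\min\{K_1\tau,2K_2\}\dd\tau\le CK_1^sK_2^{1-s}.\qedhere$$
\end{proof}

\subsection{Bilinear and nonlinear operators}
Let $g(z)=|z|^{r-1}z$ for $z\in\R^d$, and define
$$\B(\vv,\w)=\PP[(\vv\cdot\nabla)\w],\quad \B(\vv)=\B(\vv,\vv),\quad \cC(\vv)=\PP g(\vv),\quad \N=\B+\beta\cC .$$
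H\"older's inequality and the embeddings of $\X$ yield
\begin{equation}\label{lip}
\begin{aligned}
\|\B(\vv,\w)\|_\HH+\|\B(\w,\vv)\|_\HH&\le C\|\vv\|_\X\|\w\|_\V,\\
\|\cC(\vv)-\cC(\w)\|_\HH&\le C(\|\vv\|_\X+\|\w\|_\X)^{r-1}\|\vv-\w\|_\HH .
\end{aligned}
\end{equation}
Since $\PP$ annihilates gradients, we have, with $(\nabla\vv)_{ij}=\partial_jv_i$,
\begin{equation}\label{lamb}
\B(\vv)=\PP\big[(\nabla\vv-\nabla\vv^\top)\vv\big].
\end{equation}
For $r>1$ the map $g$ is of class $\CC^1$. Its derivative
$$g'(z)=|z|^{r-1}\big(I+(r-1)|z|^{-2}z\otimes z\big)$$
is locally H\"older continuous with exponent $\sigma:=\min\{1,r-1\}$. We also use the monotonicity inequality
\begin{equation}\label{mono}
(g(z)-g(z'))\cdot(z-z')\ge\tfrac12\big(|z|^{r-1}+|z'|^{r-1}\big)|z-z'|^2\ge c_r|z-z'|^{r+1}.
\end{equation}

\subsection{Abstract formulation and solvability}
The system \eqref{cbf}-\eqref{bc} is the case $\h=\D\UU$ of
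\begin{equation}\label{abs}
\partial_t\uu+(\mu\A+\alpha)\uu+\N(\uu)=\f+\h,\qquad\uu(0)=\uu_0 .
\end{equation}

\begin{definition}
Let $\uu_0\in\HH$. A pair $(\uu,\UU)$ is \emph{admissible} if $\UU\in\Lp^2(0,T;\LL^2(\omega))$, the function $\uu:[0,T]\to\HH$ is weakly continuous,
$$\uu\in\Lp^2(0,T;\V)\cap\LL^{r+1}((0,T)\times\OO)\cap\LL^4((0,T)\times\OO),$$
and \eqref{abs} holds with $\h=\D\UU$ against test fields in $\mathcal V$. We then call $\uu$ a \emph{trajectory}.
\end{definition}

The $\LL^4$ condition follows from the others when $d=2$ or $r\ge3$.

Now let $\uu_0\in\X$ and $\h\in\Lp^\infty(0,T;\HH)$. A \emph{regular solution} of \eqref{abs} is a continuous $\X$-valued solution of
$$\uu=S(\cdot)\uu_0+\cS(\f+\h-\N(\uu)).$$
By \eqref{lip} and the contraction principle, there is a unique maximal regular solution $\uu[\h]$, and it continues as long as its $\X$ norm stays bounded. Let $\mathscr R$ be the set of those $\h$ for which $\uu[\h]$ exists on $[0,T]$. For such $\h$, the linear theory gives $\uu[\h]\in\mathrm H^1(0,T;\HH)\cap\Lp^2(0,T;\D(\A))$. In particular, $\uu[\D\UU]$ is a trajectory if $\UU\in\Lp^\infty(0,T;\LL^2(\omega))$ and $\D\UU\in\mathscr R$.

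\begin{lemma}\label{stab}
Let $\h\in\mathscr R$ and $\uu=\uu[\h]$.
\begin{enumerate}
\item[(i)] There is a constant $C_\uu$ with the following property. If $\w=\uu[\h+\E]$ exists and satisfies $\|\w-\uu\|_\X\le1$ on $[0,t_*]$, then
$$\|\w-\uu\|_{\CC([0,t_*];\X)}\le C_\uu\|\cS\E\|_{\CC([0,t_*];\X)}.$$
\item[(ii)] If $(\h_n)$ is bounded in $\Lp^\infty(0,T;\HH)$ and tends to $\h$ in $\Lp^1(0,T;\HH)$, then $\h_n\in\mathscr R$ for large $n$, and $\uu[\h_n]\to\uu$ in $\CC([0,T];\X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{lip},
$$\|(\w-\uu)(t)\|_\X\le\|\cS\E(t)\|_\X+C\int_0^t(t-t')^{-s}\|(\w-\uu)(t')\|_\X\dd t',$$
with $C$ depending on $\sup_t\|\uu(t)\|_\X$. The singular Gronwall inequality \cite[Lemma 7.1.1]{He} gives (i). In (ii), Lemma \ref{relax} shows that $\cS(\h_n-\h)\to0$ in $\CC([0,T];\X)$. By (i), $\|\uu[\h_n]-\uu\|_\X$ cannot reach the value $1$ for large $n$, and (ii) follows.
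\end{proof}

\section{Tracking Below the Absorption Exponent}\label{sec3}

This section is devoted to the following result.

\begin{theorem}[Approximate tracking]\label{track}
Let $1\le q<r$ and $\uu_0\in\X$. For every $\y\in\Lp^q(0,T;\X)$, $\y_T\in\X$ and $\varepsilon>0$, there is a control $\UU\in\Lp^\infty(0,T;\LL^2(\omega))$ for which \eqref{cbf}-\eqref{bc} has a regular solution $\uu$ on $[0,T]$ with
$$\|\uu-\y\|_{\Lp^q(0,T;\X)}+\|\uu(T)-\y_T\|_\X<\varepsilon .$$
\end{theorem}

Throughout the section $q$ and $\uu_0$ are fixed, and we write
$$\|\vv\|_*=\|\vv\|_{\Lp^q(0,T;\X)}+\|\vv(T)\|_\X .$$
We show that every force can be replaced by one supported in $\omega$, with a small error in this norm.

\subsection{Replaceable forces}
Call $\kk\in\Lp^\infty(0,T;\HH)$ \emph{replaceable} if it has the following property. For every $\h\in\Lp^\infty(0,T;\HH)$ with $\h+\kk\in\mathscr R$ and every $\varepsilon>0$, there is $\UU\in\Lp^\infty(0,T;\LL^2(\omega))$ such that
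$$\h+\D\UU\in\mathscr R\quad\text{and}\quad\|\uu[\h+\D\UU]-\uu[\h+\kk]\|_*<\varepsilon .$$
Let $\F$ be the set of $\e\in\HH$ such that $c\one_I\e$ is replaceable for all $c\in\R$ and all intervals $I\subset[0,T]$.

\begin{lemma}\label{free}
The set $\F$ is a closed subspace of $\HH$ containing $\PP\LL^2(\omega)$. Every element of $\Lp^\infty(0,T;\F)$ is replaceable.
\end{lemma}

\begin{proof}
Forces of the form $\D\UU$ are replaceable. The sum of two replaceable forces is replaceable: since $\h$ is arbitrary, we can replace one summand and then the other. By Lemma \ref{stab}(ii), replaceability passes to $\Lp^1(0,T;\HH)$ limits of sequences that are bounded in $\Lp^\infty(0,T;\HH)$. This proves the first statement. The second follows by approximation with $\F$-valued step functions.
\end{proof}

\subsection{Averaging of short bursts}
For $\epsilon>0$, define
$$\mathscr D(\epsilon)=\big\{\bxi\in\D(\A):\ \|\A\bxi\|_\HH\le1,\ \dist(\bxi,\F)\le\epsilon,\ \dist(\B(\bxi),\F)\le\epsilon\big\},$$
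and let $\mathscr K(\epsilon)$ be the closed convex hull of $\cC(\mathscr D(\epsilon))$ in $\HH$. The sets $\mathscr K(\epsilon)$ are symmetric, increase with $\epsilon$, and are bounded uniformly in $\epsilon$. It is essential in the next statement that the tolerance is only a fixed negative power of $\Lambda_n$.

\begin{proposition}\label{burst}
There is $L=L(r,q,s)\ge1$ with the following property. If $\e\in\HH$ and
$$\dist\big(\e,\ \F+\Lambda_n\mathscr K(\Lambda_n^{-L})\big)\to0$$
for some sequence $\Lambda_n\to\infty$, then $\e\in\F$.
\end{proposition}

\begin{proof}
Set
$$b=2+\frac2{r-q},\qquad\nu=r+\frac{8r}{1-s},\qquad L=4+b(1+r+\nu).$$
Fix $c\in\R$, an interval $I$ of positive length, and $\h$ with $\h+c\one_I\e\in\mathscr R$. Let $\uu=\uu[\h+c\one_I\e]$ and $R=1+\sup_t\|\uu(t)\|_\X$. We write $\Lambda$ for $\Lambda_n$. Constants do not depend on $n$, and $o(1)$ refers to $n\to\infty$.

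\smallskip
\emph{Step 1: The bursts.} Consider a convex combination of vectors of norm at most $C$ in a Hilbert space. It lies within $CM^{-1/2}$ of an average of $M$ of these vectors, repetitions allowed. This is Maurey's lemma, proved by sampling independently with the given weights and computing the variance. Taking $M=\lceil\Lambda^4\rceil$, we find $\e_0\in\F$ and $\bxi_1,\dots,\bxi_M\in\mathscr D(\Lambda^{-L})$, all depending on $n$, such that
\begin{equation}\label{maurey}
\e-\e_0=\frac\Lambda M\sum_{i=1}^M\cC(\bxi_i)+o(1)\quad\text{in }\HH .
\end{equation}
Because $r>1$, there is $\vartheta\in\CC_0^\infty(0,1)$ with
$$\int_0^1\vartheta=0,\qquad\beta\int_0^1|\vartheta|^{r-1}\vartheta=-c .$$
A suitable multiple of the difference of two disjoint bumps of equal mass and different heights will do. Put
$$a=\Lambda^b,\qquad\delta=\frac{|I|}{\lceil a^\nu\rceil},\qquad\ell=\frac{\delta\Lambda}{Ma^r}.$$
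Then $M\ell\le\delta$. Divide $I$ into periods of length $\delta$. On the period starting at $t_0$, define
$$\W(t)=a\sum_{i=1}^M\vartheta\Big(\frac{t-t_0}\ell-i+1\Big)\bxi_i ,$$
and set $\W=\mathbf 0$ outside $I$. At any time at most one summand is nonzero. The function $\W$ is smooth with values in $\D(\A)$, vanishes at $0$ and $T$, and has mean zero over each period. Moreover,
\begin{equation}\label{Wsmall}
\|\A\W(t)\|_\HH\le Ca,\qquad\|\W\|_*^q\le C\Lambda a^{q-r}\le C\Lambda^{-1}.
\end{equation}

\smallskip
\emph{Step 2: The equation for the slow part.} Let $\Pi$ be the orthogonal projection of $\HH$ onto $\F$, and put
$$\kk=\Pi\big(\partial_t\W+\B(\W)\big)+c\one_I\e_0\in\Lp^\infty(0,T;\F),\qquad\w=\uu[\h+\kk]-\W .$$
As long as it exists, $\w$ is the regular solution of \eqref{abs} with force $\h+c\one_I\e-\E_0-\E_1(\cdot,\w)$, where
\begin{align*}
\E_0&=(\mathrm{Id}-\Pi)\big(\partial_t\W+\B(\W)\big),\\
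\E_1(t,\vv)&=(\mu\A+\alpha)\W+\B(\W,\vv)+\B(\vv,\W)\\
&\quad+\beta\big[\cC(\vv+\W)-\cC(\vv)\big]+c\one_I(\e-\e_0).
\end{align*}
The definitions of $\mathscr D(\Lambda^{-L})$ and $L$ give
\begin{equation}\label{E0}
\|\E_0(t)\|_\HH\le C\big(a\ell^{-1}+a^2\big)\Lambda^{-L}\le Ca^{1+r+\nu}\Lambda^{3-L}=C\Lambda^{-1}.
\end{equation}
For $\|\vv\|_\X,\|\vv'\|_\X\le R$, it follows from \eqref{lip} and \eqref{maurey} that
\begin{equation}\label{E1}
\|\E_1(t,\vv)\|_\HH\le Ca^r,\qquad\|\E_1(t,\vv)-\E_1(t,\vv')\|_\HH\le Ca^r\|\vv-\vv'\|_\V .
\end{equation}
Let $\overline\E(\vv)$ be the mean of $\E_1(\cdot,\vv)$ over a period. The terms linear in $\W$ have mean zero. By the homogeneity of $\cC$ and by \eqref{maurey},
\begin{equation}\label{Ebar}
\begin{aligned}
\overline\E(\vv)&=\frac{\beta\Lambda}M\sum_{i=1}^M\int_0^1\Big[\cC\Big(\frac\vv a+\vartheta(\tau)\bxi_i\Big)-\cC\Big(\frac\vv a\Big)\Big]\dd\tau+c(\e-\e_0)\\
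&=-\frac{c\Lambda}M\sum_{i=1}^M\cC(\bxi_i)+c(\e-\e_0)+O(\Lambda/a)=o(1)
\end{aligned}
\end{equation}
in $\HH$, uniformly for $\|\vv\|_\X\le R$. The remainder $\E_2(t,\vv)=\E_1(t,\vv)-\one_I(t)\overline\E(\vv)$ also satisfies \eqref{E1}. For fixed $\vv$, it vanishes outside $I$ and has mean zero over each period.

\smallskip
\emph{Step 3: Averaging.} Let $t_*\le T$ be the largest time such that $\w$ exists and $\|\w-\uu\|_\X\le1$ on $[0,t_*]$. On this interval $\|\w\|_\X\le R$, and the equation gives $\|\A^{s-1}\partial_t\w\|_\HH\le Ca^r$. We use the interpolation inequality
$$\|\vv\|_\V\le\|\A^{s-1}\vv\|_\HH^{s-1/2}\|\A^s\vv\|_\HH^{3/2-s}.$$
Since $s-1/2>1/4$ and $a^r\delta\to0$, it yields
$$\|\w(t)-\w(t')\|_\V\le C(a^r\delta)^{1/4}\quad\text{for }|t-t'|\le\delta .$$
Freeze $\w$ at the start of each complete period, and bound the last incomplete period directly. This gives
$$\Big\|\int_0^t\E_2(t',\w(t'))\dd t'\Big\|_\HH\le Ca^r(a^r\delta)^{1/4}+Ca^r\delta\le Ca^r(a^r\delta)^{1/4},\qquad t\le t_* .$$
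By Lemma \ref{relax} and the choice of $\nu$,
$$\|\cS\E_2(\cdot,\w)\|_{\CC([0,t_*];\X)}\le Ca^r(a^r\delta)^{(1-s)/4}\le Ca^{-r}.$$
Together with \eqref{E0}, \eqref{Ebar} and Lemma \ref{stab}(i), this shows that $\|\w-\uu\|_{\CC([0,t_*];\X)}=o(1)$. Hence $t_*=T$ for large $n$.

We conclude from \eqref{Wsmall} that $\h+\kk\in\mathscr R$ and $\|\uu[\h+\kk]-\uu\|_*\to0$. Each $\kk$ is replaceable by Lemma \ref{free}. Therefore $c\one_I\e$ is replaceable.
\end{proof}

\subsection{The drag of multipoles}
For $n\ge2$, consider the harmonic functions on $\R^d\setminus\{0\}$
$$\phi_n(x)=\frac{\operatorname{Re}(x_1+ix_2)^n}{|x|^{2n+d-2}},\qquad\widetilde\phi_n(x)=\frac{\operatorname{Im}(x_1+ix_2)^{2n}}{|x|^{4n+d-2}} .$$
The field $\Z_n=g'(\nabla\phi_n)\nabla\widetilde\phi_n$ is homogeneous of degree $-(r+1)n-r(d-1)$. For $Q\in\mathrm O(d)$ and a field $\Z$, we write $\Z^Q(x)=Q\Z(Q^\top x)$.

\begin{lemma}\label{swirl}
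There are $n_0$ and $C$ such that, for $n\ge n_0$ and every skew-symmetric matrix $J$, there is a signed measure $\mathfrak m$ on $\mathrm O(d)$ of total variation at most $C|J|$ with
$$\int_{\mathrm O(d)}\Z_n^Q(x)\dd\mathfrak m(Q)=|x|^{-(r+1)n-r(d-1)-1}Jx,\qquad x\ne0 .$$
\end{lemma}

\begin{proof}
By homogeneity, it suffices to work on the unit sphere. Write $x_1+ix_2=\varsigma e^{i\varphi}$, and let $\e_\varphi$ be the unit azimuthal vector. For $d=2$ we put $x_3=0$. Let
$$\mathbf a=\cos(n\varphi)\,x+\sin(n\varphi)\,\e_\varphi,\qquad\mathbf b=-\sin(2n\varphi)\,x+\cos(2n\varphi)\,\e_\varphi .$$
Differentiation in polar coordinates, together with $1-\varsigma\le x_3^2$, gives
$$\nabla\phi_n=-n\varsigma^{n-1}\big(\mathbf a+O(|x_3|+n^{-1})\big),\qquad\nabla\widetilde\phi_n=2n\varsigma^{2n-1}\big(\mathbf b+O(|x_3|+n^{-1})\big).$$
Let $J_0$ be the skew-symmetric matrix with $J_0x=\varsigma\e_\varphi$. Since $|\mathbf a|=1$ and $\mathbf a\cdot\mathbf b=-\sin(n\varphi)$,
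$$\Z_n\cdot J_0x=2n^r\varsigma^{(r+1)n-r+1}\Big[\cos(2n\varphi)-(r-1)\sin^2(n\varphi)+O\big((|x_3|+n^{-1})^\sigma\big)\Big].$$
The first two terms in the bracket have mean $-(r-1)/2$ in $\varphi$. For $d=3$, the weight $\varsigma^{(r+1)n-r+1}$ concentrates at $x_3=0$ and has integral comparable to $n^{-1/2}$. In both dimensions, therefore,
\begin{equation}\label{torque}
\Big|\int_{\mathbb S^{d-1}}\Z_n\cdot J_0x\dd S\Big|\ge1\quad\text{for all large }n .
\end{equation}

The fields $x\mapsto Jx$, with $J$ skew-symmetric, form an absolutely irreducible representation of $\mathrm O(d)$. It occurs only once in $\Lp^2(\mathbb S^{d-1};\R^d)$. Indeed, by Frobenius reciprocity, the multiplicity is the dimension of the space of linear maps from skew-symmetric matrices to $\R^d$ that commute with the stabilizer $\mathrm O(d-1)$ of the first basis vector $e_1$. For $d=2,3$, every such map is a multiple of $J\mapsto Je_1$.

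The orthogonal projection onto these fields is thus $\Z\mapsto\int\chi(Q)\Z^Q\dd Q$. Here $\mathrm dQ$ is the Haar probability measure, and $\chi$ is the character of the representation multiplied by its dimension. By \eqref{torque}, the projection of $\Z_n$ is a field $J_nx$ with $|J_n|\ge c>0$. For $d=2,3$, two skew-symmetric matrices of the same norm are conjugate under $\mathrm O(d)$. A further orthogonal transformation and multiplication by $|J|/|J_n|$ complete the proof.
\end{proof}

\subsection{Growth of the controlled region}
Let $\F^\perp$ be the orthogonal complement of $\F$ in $\HH$. Let $\mathcal G$ be the largest open subset of $\OO$ on which all elements of $\F^\perp$ vanish. Then $\omega\subset\mathcal G$ and $\PP\LL^2(\mathcal G)\subset\F$.

\begin{lemma}\label{grow}
There is $\lambda=\lambda(r,q,s)\in(1,2)$ with the following property. Suppose that $B(x_0,\rho)\subset\mathcal G$ and $B(x_0,3\rho)\subset\OO$. Then
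$$\Psi(|x-x_0|)\,J(x-x_0)\in\F$$
for every skew-symmetric $J$ and every continuous $\Psi$ that vanishes on $[\lambda\rho,\infty)$.
\end{lemma}

\begin{proof}
We write $x$ for $(x-x_0)/\rho$. This affects only the constants $C$, which may depend on $\rho$ and $J$. Let $\mathcal A=\{1<|x|<2\}$.

\smallskip
\emph{Step 1: Cutting off the multipoles.} Choose $\chi_n\in\CC_0^\infty(\{1-1/n<|x|<3\})$ with $\chi_n=1$ on $\mathcal A$ and $\|\chi_n\|_{\CC^j}\le C_jn^j$. With the divergence taken along rows, define
\begin{align*}
\bxi_n&=-\frac1n\dv\big[\chi_n(\nabla\phi_n\otimes x-x\otimes\nabla\phi_n)\big],\\
\widetilde\bxi_n&=-\frac1{2n}\dv\big[\chi_n(\nabla\widetilde\phi_n\otimes x-x\otimes\nabla\widetilde\phi_n)\big].
\end{align*}
These fields belong to $\mathcal V$, because the matrices are skew-symmetric. If $\Z$ is divergence free and homogeneous of degree $-m$, then $\dv(\Z\otimes x-x\otimes\Z)=(d-1-m)\Z$. Hence $\bxi_n=\nabla\phi_n$ and $\widetilde\bxi_n=\nabla\widetilde\phi_n$ on $\mathcal A$.

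On the support of $\chi_n$ we have $|\nabla^j\phi_n|+|\nabla^j\widetilde\phi_n|\le C_jn^j|x|^{-n}$. Consequently the fields $\bxi_n$, $\widetilde\bxi_n$, $\nabla(\chi_n\phi_n)$ and $\nabla(\chi_n\widetilde\phi_n)$ are $O(n^3)$ in $\CC^2(\OO)$, and they are $O(n^32^{-n})$ in $\CC^2(\{|x|\ge2\})$.

Let $\bxi=\bxi_n+\tau\widetilde\bxi_n$ with $0\le\tau\le1$. Then $\bxi$ and, by \eqref{lamb}, $\B(\bxi)$ are the images under $\PP$ of
$$\bxi-\nabla\big(\chi_n(\phi_n+\tau\widetilde\phi_n)\big)\qquad\text{and}\qquad(\nabla\bxi-\nabla\bxi^\top)\bxi .$$
Both fields vanish on $\mathcal A$. Their restrictions to $\{|x|<1\}$ are mapped into $\F$ by $\PP$. Their restrictions to $\{|x|\ge2\}$ are $O(n^32^{-n})$ and $O(n^62^{-n})$, respectively. The same holds after any orthogonal transformation. Thus, for large $N$,
\begin{equation}\label{inD}
N^{-4}(\bxi_n+\tau\widetilde\bxi_n)^Q\in\mathscr D(2^{-N})\quad\text{for }N\le n\le2N,\ 0\le\tau\le1,\ Q\in\mathrm O(d).
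\end{equation}

\smallskip
\emph{Step 2: Swirls with a power profile.} Let $\mathscr K=\mathscr K(2^{-N})$, $N\le n\le2N$ and $0<\tau\le1$. By \eqref{inD}, $\PP$ maps the field
$$\tau^{-1}\big[g(\bxi_n+\tau\widetilde\bxi_n)-g(\bxi_n)\big]^Q$$
into $2N^{4r}\tau^{-1}\mathscr K$. This field differs from $[g'(\bxi_n)\widetilde\bxi_n]^Q$ by $O(N^{3r}\tau^\sigma)$, uniformly in $x$. The latter equals $\Z_n^Q$ on $\mathcal A$ and is $O(N^{3r}2^{-N})$ on $\{|x|\ge2\}$. Hence
$$\dist\big(\PP(\one_{\mathcal A}\Z_n^Q),\ \F+2N^{4r}\tau^{-1}\mathscr K\big)\le CN^{3r}(\tau^\sigma+2^{-N}).$$
Set
$$\zeta(x)=|x|^{-r-1},\qquad\boldsymbol\Theta(x)=\one_{\mathcal A}(x)\,|x|^{-r(d-1)-1}Jx .$$
The product of $\boldsymbol\Theta$ with a bounded radial function is divergence free and compactly supported, so it lies in $\HH$. We integrate the last estimate against the measure of Lemma \ref{swirl}. Since $\mathscr K$ is convex and symmetric, we obtain
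\begin{equation}\label{monomial}
\dist\big(\zeta^n\boldsymbol\Theta,\ \F+CN^{4r}\tau^{-1}\mathscr K\big)\le CN^{3r}(\tau^\sigma+2^{-N}),\qquad N\le n\le2N .
\end{equation}

\smallskip
\emph{Step 3: Swirls with a step profile.} For $0<\theta<1$, let $m=\lfloor\theta N\rfloor$ and
$$P_N(\zeta)=\sum_{j=0}^m\binom{N+m}j(1-\zeta)^j\zeta^{N+m-j}.$$
Only the powers $\zeta^n$ with $N\le n\le2N$ occur in $P_N$. The absolute values of their coefficients add up to at most
$$\sum_{j=0}^m\binom{N+m}j2^j\le\theta^{-m}(1+2\theta)^{N+m}\le\big[\theta^{-\theta}(1+2\theta)^2\big]^N .$$
On $[0,1]$ we have $0\le P_N\le1$. By the law of large numbers, $P_N(\zeta)\to1$ for $\zeta>(1+\theta)^{-1}$, and $P_N(\zeta)\to0$ for $\zeta<(1+\theta)^{-1}$.

Define $\gamma>0$ by $(2+2/\sigma)\gamma L=\log2$. Choose $\theta_0\in(0,1)$ such that $\theta^{-\theta}(1+2\theta)^2\le e^\gamma$ for $0<\theta\le\theta_0$. For such $\theta$, take
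$$\tau=e^{-2\gamma N/\sigma},\qquad\Lambda_N=e^{(2+2/\sigma)\gamma N}.$$
Then $\Lambda_N^{-L}=2^{-N}$, and $Ce^{\gamma N}N^{4r}\tau^{-1}\le\Lambda_N$ for large $N$. By \eqref{monomial},
$$\dist\big(P_N(\zeta)\boldsymbol\Theta,\ \F+\Lambda_N\mathscr K(\Lambda_N^{-L})\big)\le Ce^{\gamma N}N^{3r}\big(e^{-2\gamma N}+2^{-N}\big)\to0 .$$
By dominated convergence, $P_N(\zeta)\boldsymbol\Theta\to\one_{\{|x|^{r+1}<1+\theta\}}\boldsymbol\Theta$ in $\HH$. Proposition \ref{burst} shows that this limit belongs to $\F$.

Let $\lambda=(1+\theta_0)^{1/(r+1)}$. As $\theta$ varies in $(0,\theta_0]$, the closed span of these limits contains every field $\one_{\{1<|x|<\lambda\}}\Psi(|x|)Jx$ with $\Psi$ continuous. Finally, $\one_{\{|x|<1\}}\Psi(|x|)Jx$ lies in $\PP\LL^2(\mathcal G)\subset\F$.
\end{proof}

\begin{lemma}\label{all}
We have $\F=\HH$.
\end{lemma}

\begin{proof}
Suppose that $B(x_0,\rho)\subset\mathcal G$ and $B(x_0,3\rho)\subset\OO$. We show that $B(x_0,\lambda\rho)\subset\mathcal G$, using the classical uniqueness argument for spherical means.

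Let $\vv\in\F^\perp$ and $\rho'<\rho$. Lemma \ref{grow} applies to $B(y,\rho')$ whenever $|y-x_0|<\rho-\rho'$. Hence $\vv$ is orthogonal to $J\nabla[\Psi(|x-y|^2)]$ for every skew-symmetric $J$ and every smooth $\Psi$ with support in $(-\infty,(\lambda\rho')^2)$. So each distribution $\Omega=\partial_iv_j-\partial_jv_i$ satisfies
\begin{equation}\label{means}
\big\langle\Omega,\ P(x)\Psi(|x-y|^2)\big\rangle=0\quad\text{for all such }y\text{ and }\Psi,
\end{equation}
with $P=1$.

Assume \eqref{means} for some polynomial $P$. Differentiation in $y_k$ gives $\langle\Omega,(x_k-y_k)P\,\Psi'(|x-y|^2)\rangle=0$. As $\Psi$ runs through the above class, so does $\Psi'$. Hence \eqref{means} holds for $x_kP$, and by induction it holds for all polynomials. The compactly supported distribution $\Psi(|x-x_0|^2)\Omega$ therefore annihilates all polynomials, and so it is zero.

It follows that $\vv$ is curl free and divergence free in $B(x_0,\lambda\rho')$, and hence harmonic there. It vanishes near $x_0$, so it vanishes in that ball. Letting $\rho'\uparrow\rho$ proves the claim.

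For $x_0\in\mathcal G$, the largest ball about $x_0$ contained in $\mathcal G$ must therefore have a radius greater than one third of the distance from $x_0$ to $\partial\OO$. Thus $\mathcal G$ is relatively closed in $\OO$. It is also open and nonempty, and $\OO$ is connected. Hence $\mathcal G=\OO$ and $\F^\perp=\{\mathbf 0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{track}]
By density, there is $\z\in\CC^1([0,T];\D(\A))$ with $\z(0)=\mathbf 0$ such that $\vv=S(\cdot)\uu_0+\z$ satisfies
$$\|\vv-\y\|_{\Lp^q(0,T;\X)}+\|\vv(T)-\y_T\|_\X<\varepsilon/2 .$$
Then $\vv=\uu[\kk]$, where
$$\kk=\partial_t\z+(\mu\A+\alpha)\z+\N(\vv)-\f\in\Lp^\infty(0,T;\HH).$$
By Lemmas \ref{free} and \ref{all}, $\kk$ is replaceable. Taking $\h=\mathbf 0$ in the definition gives a control $\UU$ with $\|\uu[\D\UU]-\vv\|_*<\varepsilon/2$.
\end{proof}

\begin{remark}\label{full}
If $\omega=\OO$, one can take $\UU=\kk$ in the last proof. In that case the conclusion of Theorem \ref{track} holds for all $r\ge1$ and $1\le q<\infty$.
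\end{remark}

\section{Rigidity at the Absorption Exponent}\label{sec4}

We now show that the condition $q<r$ cannot be relaxed. For $\bpsi\in\mathcal V$, put
$$\Gamma_{\bpsi}(\uu)=\mu(\uu,\Delta\bpsi)+(\uu\otimes\uu,\nabla\bpsi)-(\alpha\uu+\beta g(\uu)-\f,\bpsi).$$

\begin{definition}\label{defE}
Let $\uu_0\in\HH$. We denote by $\mathscr E$ the set of $\uu\in\Lp^1(0,T;\HH)$ that solve the uncontrolled equations outside $\omega$ in the following sense. For every ball $B$ with $\overline B\subset\OO\setminus\overline\omega$ and every $\bpsi\in\mathcal V$ supported in $B$, the function $\Gamma_{\bpsi}(\uu)$ is defined almost everywhere and integrable on $(0,T)$, and
$$(\uu(t),\bpsi)=(\uu_0,\bpsi)+\int_0^t\Gamma_{\bpsi}(\uu)\dd t'\quad\text{for a.e. }t .$$
\end{definition}

Every trajectory belongs to $\mathscr E$. The question is which limits preserve this property.

\begin{theorem}[Rigidity]\label{rigid}
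Let $\uu_n$ be trajectories starting from $\uu_0\in\HH$, with arbitrary controls. Assume one of the following:
\begin{enumerate}
\item[(a)] $r>2$ and $\uu_n\to\uu$ in $\Lp^r(0,T;\HH)$;
\item[(b)] $1<r\le2$ and $\uu_n\to\uu$ in $\Lp^r(0,T;\LL^\infty(\OO))$;
\item[(c)] $1\le r\le2$ and $\uu_n\to\uu$ in $\Lp^2(0,T;\HH)$.
\end{enumerate}
Then $\uu\in\mathscr E$.
\end{theorem}

In (a) the assumed convergence does not control the drag, and in (b) with $r<2$ it does not control the convection. The next lemma supplies what is missing. It says that, away from $\omega$, the velocity obeys a bound independent of the control once a potential flow is subtracted. We denote by $\PP_B$ the Helmholtz projection of a ball $B$. It annihilates gradients and is bounded on $\LL^p(B)$ for $1<p<\infty$, with a norm independent of the radius.

\begin{lemma}\label{local}
Let $r>1$, and let $B$ be a ball with $\overline B\subset\OO\setminus\overline\omega$. For a trajectory $\uu$, set
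$$m(t)=1+\|\uu(t)\|_\HH\ \text{ if }r>2,\qquad m(t)=1+\|\uu(t)\|_{\LL^\infty}\ \text{ if }r\le2 .$$
If $\int_0^Tm^r\dd t\le M$, then $\PP_B\uu$ is bounded in $\Lp^\infty(0,T;\LL^2(B))\cap\LL^{r+1}((0,T)\times B)$ by a constant that depends on $M$, $B$ and the data, but not on the control.
\end{lemma}

\begin{proof}
Let $B_\rho$ denote the balls concentric with $B=B_{\rho_0}$. Choose $\rho_1>\rho_0$ with $\overline{B_{\rho_1}}\subset\OO\setminus\overline\omega$. For $\rho_0\le\rho\le\rho_1$, put $\vv_\rho=\PP_{B_\rho}\uu$ and
$$E(\rho)=\sup_t\|\vv_\rho\|_{\LL^2(B_\rho)}^2+\int_0^T\Big(\|\curl\uu\|_{\LL^2(B_\rho)}^2+\|\vv_\rho\|_{\LL^{r+1}(B_\rho)}^{r+1}\Big)\dd t .$$
For each trajectory, $E$ is a bounded function of $\rho$.

Fix $\rho_0\le\rho<\rho'\le\rho_1$ and a small $\epsilon>0$. Below, $K$ denotes quantities of the form $C_\epsilon(\rho'-\rho)^{-C}$, and $\|\cdot\|_p$ is the norm of $\LL^p(B_{\rho'})$. Let $\chi$ be a standard cut-off function, equal to $1$ on $B_\rho$ and supported in $B_{(\rho+\rho')/2}$. Write $\uu=\vv+\bet$ on $B_{\rho'}$, with $\vv=\vv_{\rho'}$. Then $\bet$ is the gradient of a harmonic function, and
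\begin{equation}\label{harm}
\|\vv\|_2\le Cm,\qquad|\bet|+|\nabla\bet|\le Km\ \text{ on }\operatorname{supp}\chi .
\end{equation}

\smallskip
\emph{Step 1: A test field that does not see $\bet$.} We use three dimensional notation, with the usual reading of $\curl$ and $\times$ when $d=2$. Define on $\R^d$
$$\Phi=(1-\Delta)^{-1}(\chi\curl\uu),\qquad\bpsi=\curl(\chi\Phi),\qquad\mathcal Q=(\uu,\bpsi)=\|\chi\curl\uu\|_{\mathrm H^{-1}(\R^d)}^2 .$$
Since $\curl\uu=\curl\vv$ and $\nabla\cdot\vv=0$, a direct computation gives $\bpsi=\chi^2\vv+\z$, where
$$\z=\nabla\chi\times\Phi+\chi(1-\Delta)^{-1}\big[-\chi\vv+\nabla(\vv\cdot\nabla\chi)-\curl(\nabla\chi\times\vv)\big].$$
The field $\z$ is supported in $\operatorname{supp}\chi$, and
\begin{equation}\label{gain}
\|\z\|_{\mathrm W^{1,p}}\le K\|\vv\|_p,\qquad1<p<\infty .
\end{equation}

Every smooth divergence free field with compact support in $B_\rho$ is the curl of a field in $\mathrm H^1_0(B_\rho)$, whose norm is bounded by a constant times the $\LL^2$ norm of the given field \cite{CM}. By duality, and because $\vv_\rho=\PP_{B_\rho}\vv$,
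\begin{equation}\label{coer}
\|\vv_\rho\|_{\LL^2(B_\rho)}^2\le C\mathcal Q,\qquad\|\vv_\rho\|_{\LL^{r+1}(B_\rho)}^{r+1}\le C\int\chi^2|\vv|^{r+1}\dd x,
\end{equation}
with $C$ independent of $\rho$ and $\rho'$.

The field $\bpsi$ is divergence free and vanishes on $\omega$. Testing the equation with it gives
\begin{equation}\label{ident}
\tfrac12\mathcal Q'+\alpha\mathcal Q+\mu(\curl\uu,\curl\bpsi)+((\uu\cdot\nabla)\uu,\bpsi)+\beta(g(\uu),\bpsi)=(\f,\bpsi).
\end{equation}
To justify this, replace $(1-\Delta)^{-1}$ by $(1-\Delta)^{-1}e^{\tau\Delta}$ in the definition of $\Phi$. The map $\uu\mapsto\bpsi$ is then symmetric and smoothing, so the time-integrated identity holds. As $\tau\downarrow0$, the test fields converge in $\Lp^2(0,T;\V)\cap\LL^{r+1}$, and $\mathcal Q(t)$ converges for each $t$. This suffices, because $\uu\otimes\uu$ is square integrable.

\smallskip
\emph{Step 2: Estimates.} By \eqref{gain},
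$$(\curl\uu,\curl\bpsi)\ge\|\chi\curl\uu\|_2^2-\epsilon\|\curl\uu\|_2^2-K\|\vv\|_2^2,\qquad|(\f,\bpsi)|\le K\|\vv\|_2 .$$

Next, $(\uu\cdot\nabla)\uu=(\uu\cdot\nabla)\vv+(\vv\cdot\nabla)\bet+\frac12\nabla|\bet|^2$. The gradient is orthogonal to $\bpsi$. Integrating by parts in the first term and using \eqref{harm}, we get
$$|((\uu\cdot\nabla)\uu,\bpsi)|\le\int_{\operatorname{supp}\chi}|\uu||\vv|\big(K|\vv|+|\nabla\z|\big)\dd x+Km\|\vv\|_2^2 .$$
If $r\le2$, the right side is at most $Km\|\vv\|_2^2$, by the definition of $m$. If $r>2$, we use $|\uu|\le|\vv|+Km$, which produces the additional term $K\|\vv\|_3^3$. Since $2<3<r+1$ in that case, we obtain in both cases
$$|((\uu\cdot\nabla)\uu,\bpsi)|\le\epsilon\|\vv\|_{r+1}^{r+1}+Km\|\vv\|_2^2 .$$

For the drag, write
$$(g(\uu),\bpsi)=(g(\uu)-g(\bet),\chi^2\vv)+(g(\bet),\chi^2\vv)+(g(\uu),\z).$$
By \eqref{mono}, \eqref{harm} and \eqref{gain},
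$$(g(\uu),\bpsi)\ge c_r\int\chi^2|\vv|^{r+1}\dd x-Km^r\|\vv\|_2-C\|\vv\|_{r+1}^r\|\z\|_{r+1}.$$
Choose $p\in(2,r+1)$ with $\mathrm W^{1,p}\subset\LL^{r+1}$. Then $\|\z\|_{r+1}\le K\|\vv\|_p$. Interpolation between $\LL^2$ and $\LL^{r+1}$ and Young's inequality give
$$C\|\vv\|_{r+1}^r\|\z\|_{r+1}\le\epsilon\|\vv\|_{r+1}^{r+1}+K\|\vv\|_2^{r+1}\le\epsilon\|\vv\|_{r+1}^{r+1}+Km^r\|\vv\|_2 .$$

\smallskip
\emph{Step 3: Iteration.} Let $\varkappa=\max\{1,3-r\}$, so that $\varkappa<2$. Since $\|\vv\|_2\le Cm$ and $m\ge1$, all the above terms with a factor $K$ are at most $Km^r(1+\|\vv\|_2)^\varkappa$. We integrate \eqref{ident} in time and use \eqref{coer}. This gives
$$E(\rho)\le C\epsilon E(\rho')+K\|\uu_0\|_\HH^2+KM\big(1+E(\rho')\big)^{\varkappa/2}.$$
Fix $\epsilon$ with $C\epsilon\le1/4$. By Young's inequality,
$$E(\rho)\le\tfrac12E(\rho')+C_M(\rho'-\rho)^{-C},\qquad\rho_0\le\rho<\rho'\le\rho_1 .$$
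The standard iteration lemma \cite[Lemma 6.1]{Gi} now bounds $E(\rho_0)$ by a constant multiple of $C_M(\rho_1-\rho_0)^{-C}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Fix $B$ and $\bpsi$ as in Definition \ref{defE}. It suffices to show that $\Gamma_{\bpsi}(\uu_n)\to\Gamma_{\bpsi}(\uu)$ in $\Lp^1(0,T)$. In case (c) this is immediate, since both nonlinearities grow at most quadratically.

In cases (a) and (b), write $\uu_n=\vv_n+\bet_n$ on $B$ with $\vv_n=\PP_B\uu_n$, and split $\uu=\vv+\bet$ in the same way. Both parts converge in $\Lp^r(0,T;\LL^2(B))$. By interior estimates for harmonic functions, $\bet_n\to\bet$ in $\Lp^r(0,T;\LL^\infty(\operatorname{supp}\bpsi))$. By Lemma \ref{local} and interpolation, $\vv_n\to\vv$ in $\LL^r((0,T)\times B)$, and also in $\Lp^p(0,T;\LL^2(B))$ for every $p<\infty$. Thus $g(\uu_n)\to g(\uu)$ in $\LL^1((0,T)\times\operatorname{supp}\bpsi)$.

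Since $(\bet_n\cdot\nabla)\bet_n$ is a gradient,
$$(\uu_n\otimes\uu_n,\nabla\bpsi)=(\vv_n\otimes\uu_n+\bet_n\otimes\vv_n,\nabla\bpsi).$$
The same identity holds for $\uu$. The right side converges in $\Lp^1(0,T)$ by H\"older's inequality. The linear terms converge as well.
\end{proof}

\begin{corollary}[The sharp exponent]\label{sharp}
Let $r>1$, $1\le q<\infty$ and $\uu_0\in\X$, and suppose that $\omega$ is not dense in $\OO$. Then the trajectories that belong to $\Lp^q(0,T;\X)$ are dense in that space if $q<r$, and nowhere dense if $q\ge r$. For $r\ge2$, the same holds with $\X$ replaced by $\V$ or $\HH$ in $\Lp^q(0,T;\X)$.
\end{corollary}

\begin{proof}
Density follows from Theorem \ref{track}. If $q\ge r$, the closure of the set of trajectories lies in $\mathscr E$, by Theorem \ref{rigid}. Take $\bpsi\ne\mathbf 0$ as in Definition \ref{defE}. For $\uu\in\mathscr E$, the function $(\uu(\cdot),\bpsi)$ agrees almost everywhere with a continuous function. Therefore
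\begin{equation}\label{jump}
\uu\in\mathscr E,\ \varepsilon\ne0\quad\Longrightarrow\quad\uu+\varepsilon\one_{(T/2,T)}\bpsi\notin\mathscr E,
\end{equation}
and the closure has empty interior.
\end{proof}

\section{Optimal Control Problem: Vanishing Control Cost}\label{sec5}

We return to the cost functional \eqref{cost}, with $\uu_d\in\Lp^2(0,T;\HH)$ and $\uu^f\in\HH$. In this section and the next, the initial velocity is subject only to the following assumption.

\begin{hypothesis}\label{hyp}
We have $\uu_0\in\HH$. If $d=3$ and $r<3$, then $\uu_0\in\V$.
\end{hypothesis}

Let $\mathfrak j_\kappa(\omega)$ be the infimum of $\mathscr J_\kappa$ over all admissible pairs, with $\inf\emptyset=+\infty$. It is monotone in $\kappa$. Put
$$\overline\uu=(\mathrm{Id}+\A)^{-1}\uu_d,\qquad\mathfrak j_*=\frac12\int_0^T(\uu_d-\overline\uu,\uu_d)\dd t .$$
Completing the square gives
\begin{equation}\label{square}
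\begin{aligned}
\mathscr J_\kappa(\uu,\UU)=\mathfrak j_*&+\frac12\int_0^T\Big(\|\uu-\overline\uu\|_\HH^2+\|\uu-\overline\uu\|_\V^2+\kappa\|\UU\|_{\LL^2(\omega)}^2\Big)\dd t\\
&+\frac12\|\uu(T)-\uu^f\|_\HH^2 .
\end{aligned}
\end{equation}
So $\mathfrak j_*$ is the value one would obtain by ignoring the equation of motion altogether.

\begin{theorem}[Vanishing control cost]\label{cheap}
Assume Hypothesis \ref{hyp}.
\begin{enumerate}
\item[(i)] Let $r>2$ with $\omega$ arbitrary, or let $r\ge1$ with $\omega=\OO$. Then $\lim_{\kappa\downarrow0}\mathfrak j_\kappa(\omega)=\mathfrak j_*$ for all $\uu_d$ and $\uu^f$. If $(\uu_\kappa,\UU_\kappa)$ are admissible and $\mathscr J_\kappa(\uu_\kappa,\UU_\kappa)-\mathfrak j_\kappa(\omega)\to0$, in particular if they are optimal, then
$$\uu_\kappa\to\overline\uu\ \text{ in }\Lp^2(0,T;\V),\qquad\uu_\kappa(T)\to\uu^f\ \text{ in }\HH .$$
\item[(ii)] If $r>2$ and $\overline\uu\notin\mathscr E$, then the states in (i) satisfy $\|\uu_\kappa\|_{\Lp^q(0,T;\HH)}\to\infty$ for every $q\in(r,\infty]$.
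\item[(iii)] If $1\le r\le2$ and $\overline\uu\notin\mathscr E$, then $\lim_{\kappa\downarrow0}\mathfrak j_\kappa(\omega)>\mathfrak j_*$ for every $\uu^f$.
\end{enumerate}
If $\omega$ is not dense in $\OO$, the targets $\uu_d$ with $\overline\uu\notin\mathscr E$ form a dense subset of $\Lp^2(0,T;\HH)$, which is open when $r\le2$.
\end{theorem}

We first extend the tracking theorem to the present class of initial data.

\begin{lemma}\label{rough}
Assume Hypothesis \ref{hyp}, and let $r>2$ or $\omega=\OO$. Then the pairs $(\uu,\uu(T))$, where $\uu$ is a trajectory, are dense in $\Lp^2(0,T;\V)\times\HH$.
\end{lemma}

\begin{proof}
For $\uu_0\in\X$, this follows from Theorem \ref{track} with $q=2$, or from Remark \ref{full}.

Suppose that $d=2$ or $r\le3$. Follow an uncontrolled weak solution up to a small time $t_0$ with $\uu(t_0)\in\V$, taking $t_0=0$ if $\uu_0\in\V$. In the present cases $\V\subset\LL^{2r}$, so $\cC$ is Lipschitz from bounded subsets of $\V$ into $\HH$. As for the Navier-Stokes equations, we can therefore continue from $t_0$ by a local strong solution, which is continuous in $\V$ and square integrable in $\D(\A)$. Pick $t_1>t_0$ with $\uu(t_1)\in\D(\A)$. Both $t_1$ and $\int_0^{t_1}\|\uu\|_\V^2\dd t$ can be made arbitrarily small. We then apply the first case on $[t_1,T]$.

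Suppose that $d=3$ and $r>3$. Let $\widetilde\uu$ be a regular solution with initial value $\widetilde\uu_0\in\X$, and let $\uu$ be the weak solution with the same control and initial value $\uu_0$. Put $\z=\uu-\widetilde\uu$. As in the uniqueness proof of \cite[Lemma 4.1]{KZ}, the inequality \eqref{mono} gives
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|\z\|_\HH^2+\mu\|\z\|_\V^2+\frac\beta2\int_\OO|\widetilde\uu|^{r-1}|\z|^2\dd x&\le\int_\OO|\widetilde\uu||\z||\nabla\z|\dd x\\
&\le\frac\mu2\|\z\|_\V^2+\int_\OO\Big(\frac\beta2|\widetilde\uu|^{r-1}+C\Big)|\z|^2\dd x,
\end{align*}
with $C=C(\mu,\beta,r)$. Hence $\|\z\|_{\Lp^2(0,T;\V)}+\|\z(T)\|_\HH\le C\|\uu_0-\widetilde\uu_0\|_\HH$, with a constant independent of the control. It remains to choose $\widetilde\uu_0$ close to $\uu_0$ and to apply the first case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cheap}]
(i) Given $\varepsilon>0$, Lemma \ref{rough} and \eqref{square} provide an admissible pair with $\mathscr J_0(\uu,\UU)<\mathfrak j_*+\varepsilon$. Keeping this pair fixed and letting $\kappa\downarrow0$, we get $\lim_{\kappa\downarrow0}\mathfrak j_\kappa(\omega)\le\mathfrak j_*+\varepsilon$. The lower bound and the convergence of the states follow from \eqref{square}.

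(ii) Suppose that $\uu_\kappa$ is bounded in $\Lp^q(0,T;\HH)$ along a sequence $\kappa\downarrow0$. By (i) and interpolation, $\uu_\kappa\to\overline\uu$ in $\Lp^r(0,T;\HH)$ along that sequence. Theorem \ref{rigid}(a) gives $\overline\uu\in\mathscr E$, a contradiction.

(iii) If the limit were $\mathfrak j_*$, then \eqref{square} would give trajectories converging to $\overline\uu$ in $\Lp^2(0,T;\HH)$. This contradicts Theorem \ref{rigid}(c).

For the last assertion, suppose that $\overline\uu\in\mathscr E$. Adding $\varepsilon\one_{(T/2,T)}(\mathrm{Id}+\A)\bpsi$ to $\uu_d$ moves $\overline\uu$ out of $\mathscr E$, by \eqref{jump}. This proves density. For $r\le2$, each $\Gamma_{\bpsi}$ is continuous from $\Lp^2(0,T;\HH)$ to $\Lp^1(0,T)$. So $\mathscr E\cap\Lp^2(0,T;\HH)$ is closed, which proves openness.
\end{proof}

\begin{remark}
1. By (ii), the bursts of Section \ref{sec3} reflect a property of all nearly optimal controls. When $r>2$ and $\overline\uu\notin\mathscr E$, the time integral of the enstrophy converges as $\kappa\downarrow0$, while the peak kinetic energy tends to infinity.

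2. We obtain no rate of convergence in (i). For $1<r<2$ and $r\le q<2$, we do not decide whether the trajectories are dense in the weaker spaces $\Lp^q(0,T;\V)$ or $\Lp^q(0,T;\HH)$.
\end{remark}

\section{Null Controllability Problem}\label{sec6}

Theorem \ref{track} also controls the final state in $\X$. Combined with a local argument, it brings the flow exactly to rest.

\begin{theorem}[Global null controllability]\label{null}
Let $r>1$ and $\f=\mathbf 0$, and assume Hypothesis \ref{hyp}. For every $T>0$ there is an admissible pair with $\UU\in\Lp^\infty(0,T;\LL^2(\omega))$ and $\uu(T)=\mathbf 0$.
\end{theorem}

\begin{proof}
Without control, we reach a state in $\D(\A)$ before time $T/4$. For $d=2$ or $r\le3$, this was shown in the proof of Lemma \ref{rough}. For $d=3$ and $r>3$, the unforced weak solution lies in $\D(\A)$ at all positive times \cite[Theorem 4.3]{KZ}. By Theorem \ref{track} with $q=1$, we can then make $\|\uu(T/2)\|_\X$ as small as we wish.

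We finish with a nonlinear version of the Lebeau-Robbiano iteration \cite{LR}. Let $\Pi_\Lambda$ be the spectral projection of $\A$ onto the eigenvalues not exceeding $\Lambda$. The spectral inequality of Chaves-Silva and Lebeau \cite{CL} states that
$$\|\vv\|_\HH^2\le Ce^{C\sqrt\Lambda}\|\vv\|_{\LL^2(\omega)}^2\quad\text{for all }\vv\in\Pi_\Lambda\HH .$$
So the operator $G=\Pi_\Lambda\PP\one_\omega$ on $\Pi_\Lambda\HH$ has an inverse of norm at most $Ce^{C\sqrt\Lambda}$.

Given a state $\y\in\X$ and $0<\tau\le1$, apply the control
$$\UU(t)=-\tau^{-1}\one_\omega G^{-1}S(t)\Pi_\Lambda\y\ \text{ on }(0,\tau),\qquad\UU(t)=\mathbf 0\ \text{ on }(\tau,2\tau).$$
The linear solution $\z=S(\cdot)\y+\cS\D\UU$ satisfies $\Pi_\Lambda\z(\tau)=\mathbf 0$. With $K=C\tau^{-1}e^{C\sqrt\Lambda}$, we therefore have
$$\|\UU(t)\|_{\LL^2(\omega)}+\|\z(t)\|_\X\le K\|\y\|_\X,\qquad\|\z(2\tau)\|_\X\le Ke^{-\mu\Lambda\tau}\|\y\|_\X .$$
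By \eqref{lip}, $\|\N(\vv)\|_\HH\le C\|\vv\|_\X^{1+\sigma}$ for $\|\vv\|_\X\le1$. Suppose that $K\|\y\|_\X$ is small. A continuity argument shows that the regular solution $\uu=\z-\cS\N(\uu)$ exists on $[0,2\tau]$, is bounded in $\X$ by $2K\|\y\|_\X$, and satisfies
\begin{equation}\label{step}
\|\uu(2\tau)\|_\X\le Ke^{-\mu\Lambda\tau}\|\y\|_\X+C\big(K\|\y\|_\X\big)^{1+\sigma}.
\end{equation}

Let $\theta_j=\theta_0(1+\sigma/2)^j$. Starting at time $T/2$, we perform this step successively with $\Lambda_j=\theta_j^{3/2}$ and $\tau_j=\theta_j^{-1/4}$. Then $\log K_j\le C\theta_j^{3/4}$ and $\Lambda_j\tau_j=\theta_j^{5/4}$. Take $\theta_0$ large. Then $2\sum_j\tau_j<T/2$, and by \eqref{step}, a state of norm at most $e^{-\theta_j}$ is taken in the $j$th step to a state of norm at most $e^{-\theta_{j+1}}$.

We arrange that $\|\uu(T/2)\|_\X\le e^{-\theta_0}$. During the $j$th step, the control and the state are bounded by $2K_je^{-\theta_j}$, which tends to zero. The state thus reaches $\mathbf 0$ before time $T$, and it stays there with zero control.
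\end{proof}

\end{document}
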